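# Two Comparisons per Person Suffice for Approximate Proportional Representation in an Unknown Viewpoint Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation guarantees for simulation-augmented generation take a viewpoint embedding and models of individual people as given. We ask how much each person must reveal when neither is available. Fix a prompt, and suppose that people rank responses by distance from their own response in an unknown metric. Randomly drawn participants write a response, compare at most two pairs of earlier responses, and leave. We prove that these answers suffice to select, with high probability, $k$ responses that satisfy proportionally representative fairness for the entire population, with no loss in the size of the protected groups. Distances are relaxed by a factor of $1+\varepsilon$ if the hidden metric is Euclidean, in any dimension, and by a factor of $3$ in general. The number of participants and the running time are polynomials, of high degree, in $k$ and $1/\varepsilon$. They depend on neither the population size nor the dimension. In this model two comparisons are optimal: with one, no number of participants guarantees any finite factor, even on a circle.

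## 1. Introduction

Simulation-augmented generation (SAGE) answers a contested question by consulting a few simulated people who stand for a population. Kraiczy et al. (2026) give this idea a formal basis.¹ They embed responses in a space where each person's own response is her ideal point. They then show that proportional clustering of a sample, using predicted embeddings, approximately represents everyone.

Their guarantees begin once the embedding and the simulations exist. Both must ultimately be learned from people, and each person supplies very little data. Kraiczy et al. point out that the viewpoint space is not directly observable, and they list the off-the-shelf embedding in their experiments as a limitation. Existing elicitation methods do not close this gap. They either require the positions of the candidates or ask each voter a number of questions that grows with the slate size (Section 2).

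The question we study is therefore **how much each person must be asked, if all we know is that a viewpoint space exists**.

¹ Theorem numbers refer to the anonymous manuscript of that paper, which uses the axiom PRF. Its arXiv version uses the related axiom mPJR+.

### 1.1. Overview of Approach

Two comparisons say almost nothing about the person who makes them. However, she also writes a response, and arbitrarily many other people can compare that response with others. Their answers locate the response. Since the response is her ideal point, they locate her too.

**Measuring similarity.** Call two responses similar if a random person tends to prefer both to a random third response. This defines a kernel that can be estimated with two comparisons per person.

**Fitting simulations.** We take a random pool of authors and assign them simulated preferences by linear programming. The program requires simulated votes to correlate with the kernel in the same way as real votes. This forces the signed simulation errors to cancel on the balls around most pool members.

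**Guaranteeing representation.** Errors that cancel need not be small. We construct weights under which all errors have the same sign, so that they cannot cancel. It follows that the simulations of a large cohesive group prefer the group's own responses to distant ones. A greedy rule then gives the group its seats.

### 1.2. Our Contributions

All results concern one prompt and the survey model of Section 3. In that model, preferences follow distance from one's own response, participants visit once, and the mechanism learns about responses only through comparisons.

1. **Representation from two comparisons.** A non-adaptive survey of polynomially many people yields, with high probability, a $(1+\varepsilon)$-approximately proportional slate in every Euclidean space. The same mechanism achieves factor $3$ in every metric space (Theorem 4.1).
2. **Individual fidelity.** If viewpoints lie in a Euclidean unit ball, the fitted simulations have small average regret on every pair of pool responses. The people being simulated cast no votes (Theorem 4.2).
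3. **One comparison is not enough.** For even $k\ge4$, every one-comparison survey achieves a given finite factor with probability at most $e^{-\Omega(k)}$ on some population on the circle (Theorem 5.1).
4. **Voters must be authors.** If voters' own responses go unused, and ties in distance may be broken arbitrarily, then no constant number of comparisons suffices for all $k$ (Theorem 5.2).

## 2. Related Work

**Proportional clustering.** Proportionally representative fairness is due to Aziz et al. (2024). Kalayci et al. (2024) and Kellerhals & Peters (2024) obtain constant-factor metric guarantees from complete rankings. With the embedding known, Kraiczy et al. (2026, Theorem 4.3) transfer proportionality from a sample to the population. They lose a factor of $2$ in distance and an additive term in group size. Our Euclidean guarantee is stronger in both respects and needs no embedding, but it uses far more participants.

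**Few queries per voter.** For unrestricted approvals, the adaptive algorithm of Halpern et al. (2023) shows each voter more than $k$ comments. For unrestricted rankings, Haghtalab et al. (2026, Proposition A.2) show that $k$-wise comparisons cannot verify proportionality for solid coalitions. Springham et al. (2026) use $O(d\log dk)$ queries per voter in expectation, for rectangular approval sets over candidates with known positions in $\mathbb R^d$. Kehne (2026) bounds the number of complete ballots needed.

The closest work is by Ge et al. (2026). For linear utilities over *known* candidate vectors, they show that two comparisons per voter identify the distribution of voters, while one does not. Our candidates have no known positions, and our bounds are free of dimension. When the metric is unknown and users are not themselves items, Wang et al. (2024) show that $o(d)$ comparisons per user can reveal nothing about it. Fain et al. (2019) combine voters' proposals with a single comparison to choose one winner.

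**Borrowed techniques.** Our kernel is a variant of the triplet kernels of Kleindessner & von Luxburg (2017). Fitting a predictor to a family of correlation tests is the idea behind multiaccuracy (Hébert-Johnson et al., 2018). The Euclidean sign argument adapts the proof that a halfspace is determined by its Chow parameters (Chow, 1961; De et al., 2014). We round by sorting scores, as in Coppersmith et al. (2010), and select with a relative of expanding approvals (Aziz & Lee, 2020). The passage to the population is a sample compression argument (Littlestone & Warmuth, 1986). As in Brill & Peters (2023), the gap between $1/(k+1)$ and $1/k$ absorbs sampling error.

## 3. Social Choice in an Unknown Viewpoint Space

Fix a prompt. Let $\mathcal M$ be a population of $m$ people, and let $\mu$ be the uniform distribution on it. Each person has one response, which we identify with her. Let $\Delta$ be a metric on $\mathcal M$, where distinct people may be at distance zero. We call $\Delta$ *Euclidean* if $\Delta(i,j)=\|v_i-v_j\|$ for vectors $v_i$ in some $\mathbb R^d$.

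Each person $w$ has a complete and transitive preference $\succeq_w$ over responses, satisfying

$$a\succeq_w b\ \Longrightarrow\ \Delta(w,a)\le\Delta(w,b). \tag{1}$$

Equidistant responses may be tied or ordered arbitrarily. Write $c(w;a,b)=\mathbf 1[a\succeq_w b]$.

### 3.1. Representation Guarantees

Let $D(S)$ be the diameter of a group $S$, and let $\Delta(x,S)=\min_{i\in S}\Delta(x,i)$. A *slate* is a list of $k$ responses.

**Definition 3.1 (Approximate PRF).** A slate satisfies *$\alpha$-PRF* if, for every $\ell\in[k]$ and every $S\subseteq\mathcal M$ with $|S|\ge\ell m/k$, at least $\ell$ of its entries $x$ satisfy $\Delta(x,S)\le\alpha D(S)$.

The case $\alpha=1$ is proportionally representative fairness (PRF). There is no additive error, so groups are protected at all distance scales simultaneously.

### 3.2. Surveys

**Definition 3.2 (Survey).** In a *$b$-comparison survey*, participants are drawn independently from $\mu$ and arrive one at a time. Each participant $w$ writes her response, reports $c(w;a,a')$ for at most $b$ pairs of earlier responses, and leaves. The mechanism chooses the pairs, possibly adaptively and at random. It then outputs a slate of $k$ collected responses. It refers to responses by their arrival numbers and observes only the reported bits.

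Thus we assume nothing about how text encodes a viewpoint. A person drawn twice counts as two participants. Among $N$ draws, a repetition has probability at most $N^2/m$.

## 4. Two Comparisons Suffice

For a distribution $\pi$ over people, define

$$G_\pi(y,z)=\mathbb E_{w,b\sim\pi}\big[c(w;y,b)\,c(w;z,b)\big],\qquad K_\pi(y,z)=\frac{G_\pi(y,z)+G_\pi(y,z)^2}{2},$$

$$J_\pi(x,a,z)=\mathbb E_{y\sim\pi}\big[c(y;x,a)\,K_\pi(y,z)\big].$$

The kernel $K$ describes how responses are ranked by others. The statistic $J$ connects this description to the way their authors vote. Both have unbiased estimates in $[0,1]$.

**Pair trial for $(y,z)$.** Two fresh participants $b,b'$ write responses. A fresh participant $w$ reports $c(w;y,b)$ and $c(w;z,b)$, whose product we call $Z$. Another does the same with $b'$, giving $Z'$. The outcome $(Z+ZZ')/2$ has mean $K_\mu(y,z)$.

**Triple trial for $(x,a,z)$.** A fresh participant $y$ writes a response and reports $c(y;x,a)$. We multiply this bit by the outcome of a pair trial for $(y,z)$. The result has mean $J_\mu(x,a,z)$.

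> **Survey-Then-Select**
>
> **Input:** slate size $k$, pool size $n$ divisible by $k+1$, tolerance $\eta$.
>
> **Output:** a slate $X$ of $k$ responses.
>
> 1. **Collect a pool.** Let $P$ be the first $n$ participants. They only write.
> 2. **Survey.** For all $x,a,y,z\in P$, obtain $\hat K(y,z)$ and $\hat J(x,a,z)$ by averaging $n$ trials for each pair and each triple.
> 3. **Fit simulations.** Find numbers $Q_y(x,a)\in[0,1]$ such that, for all indices in $P$,
> $$Q_y(a,b)+Q_y(b,a)\ge1,\qquad Q_y(x,b)\le Q_y(x,a)+Q_y(a,b), \tag{2}$$
> $$\Big|\frac1n\sum_{y\in P}Q_y(x,a)\hat K(y,z)-\hat J(x,a,z)\Big|\le2\eta. \tag{3}$$
> If there are none, return any slate. Otherwise, let $y$'s *simulated ranking* list the responses $a\in P$ by decreasing $\sum_bQ_y(a,b)$, breaking ties by index.
> 4. **Select.** Put $q=n/(k+1)$ and make all of $P$ active. Repeat the following $k$ times. Each active member approves the top $q$ active responses in her simulated ranking. Add a most-approved response $x$ to $X$. Deactivate $x$ and $q-1$ of its approvers other than $x$.

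By averaging, the chosen response always has at least $q$ approvers, so Step 4 is well defined. The questions asked do not depend on any answers.

**Theorem 4.1 (Representation from Two Comparisons).** *For every $k\ge1$ and $\varepsilon,\delta\in(0,1)$, there are $n$ and $\eta$ for which Survey-Then-Select is a 2-comparison survey whose number of participants and running time are $\operatorname{poly}(k,1/\varepsilon,\log(1/\delta))$. For every population satisfying (1), with probability at least $1-\delta$, its slate satisfies*

1. *$(1+\varepsilon)$-PRF, if $\Delta$ is Euclidean;*
2. *$3$-PRF, if $\Delta$ is an arbitrary metric.*

The mechanism need not know which case holds. Since (1) is unchanged when $\Delta$ is replaced by $\sqrt\Delta$, it also achieves $(1+\varepsilon)^2$-PRF whenever $\sqrt\Delta$ is Euclidean. This includes $\ell_1$ metrics, tree metrics and angular distance on a sphere.

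The simulations are also accurate for individuals. Read $Q_y(x,a)$ as the probability that $y$'s simulation picks $x$ over $a$, and take negative squared distance as her reward. The next theorem bounds the average reward lost.

**Theorem 4.2 (Individual Fidelity).** *Suppose that (1) holds, $\Delta$ is Euclidean and $\|v_i\|\le1$ for all $i$. With the parameters of Theorem 4.1, with probability at least $1-\delta$, every pair $x,a\in P$ satisfies*

$$\frac1n\sum_{y\in P}\big|Q_y(x,a)-c(y;x,a)\big|\cdot\big|\Delta(y,x)^2-\Delta(y,a)^2\big|\le\varepsilon.$$

Both proofs are in Appendix A.

**Noisy answers.** Both theorems persist if answers are flipped independently with a known probability $p<1/2$. Replace each reported bit $A$ by $(A-p)/(1-2p)$. Trial outcomes remain unbiased and have absolute value at most $(1-2p)^{-5}$. It therefore suffices to run $O((1-2p)^{-10})$ times as many trials.

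## 5. The Second Comparison and Authorship Are Both Needed

Our survey has two kinds of voters. Some make one comparison and then have their responses shown to others. The rest make two comparisons, and their responses go unused. Neither kind suffices alone.

**Theorem 5.1 (One Comparison Fails).** *Let $k\ge4$ be even, and let $\alpha\ge1$, $N\ge1$ and $\xi>0$. There is a population on the unit circle, with no ties in preferences, on which every 1-comparison survey of $N$ participants satisfies $\alpha$-PRF with probability at most*

$$\frac{(k/2)!}{(k/2)^{k/2}}+\xi.$$

The obstruction is antipodal symmetry, which also keeps single comparisons from revealing second moments in the setting of Ge et al. (2026).

Call a survey *unlinked* if the response of a participant who votes is never shown to others or selected.

**Theorem 5.2 (Unlinked Votes Fail).** *For every $b\ge1$, the following holds for all sufficiently large multiples $k$ of $3$. For every $\alpha\ge1$, $N\ge1$ and $\xi>0$, and every unlinked $b$-comparison survey of $N$ participants, there is a population on a unit sphere on which the survey satisfies $\alpha$-PRF with probability at most $(2/3)^{k/6}+\xi$.*

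The population in Theorem 5.2 uses the freedom in (1) to break ties in distance arbitrarily. Both proofs are in Appendix B.

## 6. Discussion

On a surveyed prompt, the existence of a viewpoint space is enough for approximate proportional representation. Its embedding need not be known. Larger slates and higher accuracy call for more participants, but never for more effort from any one of them.

**Limitations.** The polynomial in Theorem 4.1 has degree in the hundreds, so the theorem establishes what is possible and does not give a deployable sample size. We do not treat generalization to unseen prompts, which SAGE also needs. We assume that each response sits exactly at its author's ideal point. The lower bounds do not apply to mechanisms that extract information from the text, and Theorem 5.1 uses the fact that participants do not return.

**Future work.** We do not know whether two comparisons can give exact PRF, or whether the factor $3$ is optimal for general metrics. It would also be useful to reduce the number of participants and to allow Bradley–Terry noise.

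**Broader impacts.** Theorem 4.2 shows that, in principle, a person's preferences can be inferred from other people's votes on her writing. Declining to vote may therefore give less privacy than participants expect.

## References

- Aziz, H. and Lee, B. E. The expanding approvals rule: improving proportional representation and monotonicity. *Social Choice and Welfare*, 54(1), 2020.
- Aziz, H., Lee, B. E., Morota Chu, S., and Vollen, J. Proportionally representative clustering. *WINE*, 2024.
- Brill, M. and Peters, J. Robust and verifiable proportionality axioms for multiwinner voting. *EC*, 2023.
- Chow, C. K. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.
- Coppersmith, D., Fleischer, L., and Rudra, A. Ordering by weighted number of wins gives a good ranking for weighted tournaments. *ACM Transactions on Algorithms*, 2010.
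- De, A., Diakonikolas, I., Feldman, V., and Servedio, R. A. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *Journal of the ACM*, 2014.
- Fain, B., Goel, A., Munagala, K., and Prabhu, N. Random dictators with a random referee: Constant sample complexity mechanisms for social choice. *AAAI*, 2019.
- Ge, L., Halpern, D., Kehne, G., and Vorobeychik, Y. Linear social choice with few queries: A moment-based approach. arXiv:2603.19510, 2026.
- Haghtalab, N., Procaccia, A. D., Shao, H., Wang, S. L., and Yang, K. Pluralistic leaderboards. arXiv:2606.02547, 2026.
- Halpern, D., Kehne, G., Procaccia, A. D., Tucker-Foltz, J., and Wüthrich, M. Representation with incomplete votes. *AAAI*, 2023.
- Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
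- Kalayci, Y., Kempe, D., and Kher, V. Proportional representation in metric spaces and low-distortion committee selection. *AAAI*, 2024.
- Kehne, G. Proportionality from sampled approvals. arXiv:2606.10446, 2026.
- Kellerhals, L. and Peters, J. Proportional fairness in clustering: A social choice perspective. *NeurIPS*, 2024.
- Kleindessner, M. and von Luxburg, U. Kernel functions based on triplet comparisons. *NeurIPS*, 2017.
- Kraiczy, S., Milli, S., Berker, R. E., Bose, A., Amos, B., Watson-Daniels, J., Nickel, M., Elkind, E., and Procaccia, A. D. Social choice foundations for simulation-augmented generation. arXiv:2609.38287, 2026.
- Littlestone, N. and Warmuth, M. Relating data compression and learnability. Manuscript, 1986.
- McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- Springham, D., Elkind, E., de Keijzer, B., and Polukarov, M. Multiwinner voting with spatial preferences under incomplete information. arXiv:2607.01036, 2026.
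- Wang, Z., So, G., and Vinayak, R. K. Metric learning from limited pairwise preference comparisons. arXiv:2403.19629, 2024.

## A. Additional Details for Section 4

Pool members are treated as distinct even if they are the same person. Let $\nu$ be the uniform distribution on $P$. The symbol $\mathbb E$ with pool variables denotes the average over independent draws from $\nu$.

We use the bounded differences inequality (McDiarmid, 1989). Suppose that $F$ has at most $n$ independent inputs and that changing any one changes $F$ by at most $h/n$. Then each of the events $F\ge\mathbb EF+u$ and $F\le\mathbb EF-u$ has probability at most $\exp(-2nu^2/h^2)$.

### A.1. Parameters and Sampling

Decreasing $\varepsilon$ if necessary, assume that $1/\varepsilon$ is an integer. Put

$$s=\frac1{4k(k+1)},\qquad \theta=\Big(\frac{\varepsilon s^5}{80}\Big)^2,\qquad \eta=\frac{\theta^3}{24}.$$

Let $n$ be the least multiple of $k+1$ exceeding $C\eta^{-2}\log(1/(\eta\delta))$. Since $\eta\le s/k$, a sufficiently large absolute constant $C$ ensures

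$$n\ge\frac{100}{\eta},\qquad sn\ge k,\qquad 8n^3e^{-n\eta^2/200}\le\frac\delta2,\qquad n^ke^{-ns^2}\le\frac\delta2. \tag{4}$$

The survey has $n+4n^3+5n^4$ participants. Step 3 is a rational linear program with $n^3$ variables and $O(n^4)$ constraints. This proves the complexity claims.

**Lemma A.1 (Estimates).** *With probability at least $1-\delta/2$, we have $|\hat K-K_\nu|\le\eta$ and $|\hat J-J_\nu|\le\eta$ for all arguments in $P$.*

*Proof.* Fix one of the at most $2n^3$ statistics. Condition on the people at the at most three pool positions that are its arguments.

Its $\nu$-version is the average of a $[0,1]$-valued function over all 5-tuples of pool positions. At most a $25/n$ fraction of these tuples repeat a position or use a conditioned one. For every other tuple, the expectation of the function is the $\mu$-version. The bias is therefore at most $25/n\le\eta/4$.

Changing one unconditioned pool member changes the average by at most $5/n$. Hence the two versions differ by more than $\eta/2$ with probability at most $2e^{-n\eta^2/200}$. The average of the $n$ trials differs from the $\mu$-version by more than $\eta/2$ with probability at most $2e^{-n\eta^2/2}$. A union bound and (4) finish the proof. ∎

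**Lemma A.2 (Violations appear in the pool).** *Fix $\alpha\ge1$. With probability at least $1-\delta/2$, the following holds for every $k$-element set $X\subseteq P$ that violates $\alpha$-PRF for $\mathcal M$. There are $\ell\in[k]$, $t\ge0$, $S\subseteq P$ and $T\subseteq X$ with*

$$\nu(S)\ge\frac{\ell}{k+1}+2s,\quad D(S)\le t,\quad |T|\ge k-\ell+1,\quad \Delta(x,S)>\alpha t\ \text{ for all }x\in T. \tag{5}$$

*Proof.* Fix $k$ pool positions and condition on their occupants $X$. If $X$ violates $\alpha$-PRF, fix a violating pair $(\ell,S_0)$. Let $t=D(S_0)$ and $T=\{x\in X:\Delta(x,S_0)>\alpha t\}$. Let $S$ consist of the pool members who belong to $S_0$. Only the bound on $\nu(S)$ needs proof.

The other $n-k\ge n/2$ draws are independent. Except with probability $e^{-ns^2}$, at least a $\mu(S_0)-s$ fraction of them lie in $S_0$. In that case,

$$\nu(S)\ge\frac\ell k-s-\frac kn\ge\frac\ell k-2s\ge\frac\ell{k+1}+2s.$$

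Take a union bound over the at most $n^k$ choices of positions. ∎

From now on, assume that the event of Lemma A.1 holds. Sections A.2–A.4 are deterministic.

### A.2. Simulation Errors Cancel on Balls

For $\rho:P\to[-1,1]$ and $w\in P$, define

$$\|\rho\|_G^2=\mathbb E_{w,b}\big(\mathbb E_y\,\rho(y)c(w;y,b)\big)^2,\qquad H_w(\rho)=\max_{b\in P}\big|\mathbb E_y\,\rho(y)c(w;y,b)\big|.$$

By (1), a ball in $P$ centered at $w$ equals $\{y:y\succeq_wb\}$, where $b$ is a least preferred member of the ball. Therefore

$$\big|\mathbb E_y\,\rho(y)\mathbf 1[\Delta(w,y)\le u]\big|\le H_w(\rho)\quad\text{for all }u\ge0. \tag{6}$$

Taking $u$ large gives $|\mathbb E\rho|\le\mathbb E_wH_w(\rho)$.

**Lemma A.3.** *Every $\rho:P\to[-1,1]$ satisfies $\mathbb E_wH_w(\rho)\le(3\|\rho\|_G^2)^{1/3}$.*

*Proof.* Fix $w$. Write $R(b)=\mathbb E_y\,\rho(y)c(w;y,b)$ and $H=H_w(\rho)=|R(b^*)|$. The set $W=\{y:y\succeq_wb^*\}$ has at least $nH$ members. List them as $b_0,b_1,\dots$ from least to most preferred by $w$.

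The set $\{y:y\succeq_wb_j\}$ is obtained from $W$ by deleting at most $j$ members. Hence $|R(b_j)|\ge H-j/n$, and

$$\mathbb E_bR(b)^2\ge\frac1n\sum_{0\le j<nH}\Big(H-\frac jn\Big)^2\ge\int_0^H(H-u)^2\,du=\frac{H^3}3.$$

Average over $w$ and apply Jensen's inequality. ∎

To restrict attention to the vicinity of a group $S\subseteq P$, we use the weight

$$f_S(y)=\mathbb E_{w,b}\big[\mathbf 1_S(w)\mathbf 1_S(b)\,c(w;y,b)\big]\in[0,1].$$

The squared term in $K$ ensures that errors still cancel after multiplication by this weight.

**Lemma A.4.** *The linear program is feasible. Let $Q$ be any solution, fix $x,a\in P$, and put $r(y)=Q_y(x,a)-c(y;x,a)$. Then*

$$\mathbb E_wH_w(r)\le\theta\qquad\text{and}\qquad\mathbb E_wH_w(rf_S)\le\theta\quad\text{for every }S\subseteq P.$$

*Proof.* The true values $c(y;x,a)$ satisfy (2) by completeness and transitivity. They satisfy (3) by Lemma A.1.

For any solution, (3) and Lemma A.1 give $|\mathbb E_y\,r(y)K_\nu(y,z)|\le4\eta$ for every $z$. Multiplying by $r(z)$ and averaging yields $\mathbb E_{y,z}\,r(y)r(z)K_\nu(y,z)\le4\eta$. Expanding $K_\nu$, this reads

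$$\|r\|_G^2+\mathbb E_{w,b,w',b'}\big(\mathbb E_y\,r(y)c(w;y,b)c(w';y,b')\big)^2\le8\eta. \tag{7}$$

Both terms are nonnegative. Moreover,

$$\mathbb E_y\,r(y)f_S(y)c(w;y,b)=\mathbb E_{w',b'}\Big[\mathbf 1_S(w')\mathbf 1_S(b')\,\mathbb E_y\,r(y)c(w;y,b)c(w';y,b')\Big].$$

By Cauchy–Schwarz, $\|rf_S\|_G^2$ is at most the second term of (7). Now apply Lemma A.3 to $r$ and to $rf_S$, using $24\eta=\theta^3$. ∎

In Euclidean space, cancellation on balls implies cancellation against linear functions, with constants that do not depend on the dimension.

**Lemma A.5.** *Let $\Delta$ be Euclidean, and let $x,a\in P$ satisfy $\Delta(x,a)\le4$. Suppose that $\rho:P\to[-1,1]$ has $\mathbb E_wH_w(\rho)\le\theta$. Suppose also that its support has diameter at most $3$ and lies within distance $2$ of $a$. Then $L(y)=\Delta(y,x)^2-\Delta(y,a)^2$ satisfies $|\mathbb E[\rho L]|\le40\sqrt\theta$.*

*Proof.* Translate so that $v_a=0$. Put $\sigma=\mathbb E\rho$ and $u=\mathbb E_y\,\rho(y)v_y$. We have $|\sigma|\le\theta$. For $w$ in the support of $\rho$, (6) gives

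$$\big|\mathbb E_y\,\rho(y)(9-\Delta(w,y)^2)\big|=\Big|\int_0^9\mathbb E_y\,\rho(y)\mathbf 1[\Delta(w,y)^2\le\tau]\,d\tau\Big|\le9H_w(\rho).$$

Multiply the expression inside the absolute value by $\rho(w)$, average over $w$, and expand the squared distance:

$$9\sigma^2-2\sigma\,\mathbb E_y\big[\rho(y)\|v_y\|^2\big]+2\|u\|^2\le9\theta.$$

Since $\|v_y\|\le2$ on the support, $2\|u\|^2\le17\theta$, so $\|u\|\le3\sqrt\theta$. Finally, $L(y)=\|v_x\|^2-2\langle v_y,v_x\rangle$, which gives

$$|\mathbb E[\rho L]|\le16|\sigma|+8\|u\|\le40\sqrt\theta.\qquad∎$$

With $r$ as in Lemma A.4 and $L$ as above, we have

$$r(y)L(y)\ge0\quad\text{for every }y\in P. \tag{8}$$

Indeed, if $c(y;x,a)=1$, then $r(y)\le0$, and $L(y)\le0$ by (1). Otherwise $r(y)\ge0$ and $a\succeq_yx$, so $L(y)\ge0$.

**Proof of Theorem 4.2.** All distances are at most $2$, so Lemmas A.4 and A.5 apply with $\rho=r$. By (8), $\mathbb E|rL|=\mathbb E[rL]\le40\sqrt\theta\le\varepsilon$. ∎

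### A.3. Simulated Groups Reject Distant Responses

Let $\alpha=1+\varepsilon$ if $\Delta$ is Euclidean, and $\alpha=3$ otherwise.

**Lemma A.6.** *Let $S\subseteq P$ be nonempty with $D(S)\le t$, and let $x\in P$ satisfy $\Delta(x,S)>\alpha t$. For every $a\in S$,*

$$\mathbb E_y\big[\mathbf 1_S(y)f_S(y)Q_y(x,a)\big]\le s^5/4.$$

*Proof.* If $f_S(y)>0$, then $y\succeq_wb$ for some $w,b\in S$, so $\Delta(w,y)\le t$. Hence the support of $f_S$ lies within $t$ of $S$ and within $2t$ of $a$, and its diameter is at most $3t$. Let $\rho=rf_S$, with $r$ as in Lemma A.4.

*Case 1: $\Delta(x,S)>3t$.* Every $y$ in the support of $f_S$ has $\Delta(y,x)>2t\ge\Delta(y,a)$, so $c(y;x,a)=0$. Therefore

$$\mathbb E_y\big[f_S(y)Q_y(x,a)\big]=\mathbb E\rho\le\theta\le s^5/4.$$

The integrand is nonnegative, so restricting to $S$ preserves the bound.

*Case 2: $\Delta$ is Euclidean and $(1+\varepsilon)t<\Delta(x,S)\le3t$.* Here $t>0$. Rescale so that $t=1$, which changes no preferences. Then $\Delta(x,a)\le4$, and Lemma A.5 gives $\mathbb E[f_SrL]\le40\sqrt\theta$.

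By (8), every term of this average is nonnegative. For $y\in S$ we have $L(y)>(1+\varepsilon)^2-1\ge2\varepsilon$. In particular $c(y;x,a)=0$, so $r(y)=Q_y(x,a)$. Keeping only the terms with $y\in S$ yields

$$\mathbb E_y\big[\mathbf 1_S(y)f_S(y)Q_y(x,a)\big]\le20\sqrt\theta/\varepsilon=s^5/4.\qquad∎$$

Next we pass from the fractional comparisons to the simulated rankings.

**Lemma A.7.** *If $y$'s simulated ranking places $x$ above every member of $A\subseteq P$, then $\mathbb E_a[\mathbf 1_A(a)Q_y(x,a)]\ge\nu(A)^2/2$.*

*Proof.* By (2), the function $g(a,b)=Q_y(x,a)+Q_y(a,b)-Q_y(x,b)$ is nonnegative. For $a\in A$, the sorting rule gives $\mathbb E_b\,g(a,b)\le Q_y(x,a)$. Hence

$$\mathbb E_a[\mathbf 1_A(a)Q_y(x,a)]\ge\mathbb E_{a,b}[\mathbf 1_A(a)\mathbf 1_A(b)g(a,b)]=\mathbb E_{a,b}[\mathbf 1_A(a)\mathbf 1_A(b)Q_y(a,b)]\ge\frac{\nu(A)^2}2.$$

The equality uses symmetry between $a$ and $b$. The last step uses the first inequality in (2). ∎

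Given $S,T\subseteq P$, call $y\in S$ *misled* if her simulated ranking places some $x\in T$ above at least $sn$ members of $S$.

**Lemma A.8.** *If $S$ and $T\subseteq X$ satisfy (5), then at most $sn$ members of $S$ are misled.*

*Proof.* Put $\lambda=ks^2$ and $A=\{y\in S:f_S(y)\le\lambda\}$. Completeness of preferences gives

$$\lambda\nu(A)\ge\mathbb E[\mathbf 1_Af_S]\ge\mathbb E_{w,y,b}[\mathbf 1_S(w)\mathbf 1_A(y)\mathbf 1_A(b)c(w;y,b)]\ge\tfrac12\nu(S)\nu(A)^2.$$

Since $\nu(S)\ge1/(k+1)=4ks$, it follows that $\nu(A)\le s/2$.

For $x\in T$, let $F_x$ contain those $y\in S\setminus A$ whose simulated ranking places $x$ above at least $sn$ members of $S$. Lemmas A.7 and A.6 give

$$\nu(F_x)\cdot\lambda\cdot\frac{s^2}2\le\mathbb E_{y,a}\big[\mathbf 1_S(y)\mathbf 1_S(a)f_S(y)Q_y(x,a)\big]\le\frac{s^5}4.$$

Thus $\nu(F_x)\le s/(2k)$. Every misled member lies in $A$ or in one of the at most $k$ sets $F_x$. ∎

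### A.4. Selecting the Slate

**Lemma A.9.** *Let $X$ be the output of Step 4, and let $\ell\in[k]$, $S\subseteq P$ and $T\subseteq X\setminus S$ with $|T|\ge k-\ell+1$. If at most $sn$ members of $S$ are misled, then $|S|<\ell q+2sn$.*

*Proof.* Call a round *early* if at least $q+sn$ members of $S$ are active when it begins. The early rounds form an initial segment. Only $q$ people are active after round $k$, so fewer than $q+sn$ members of $S$ survive the early rounds.

Suppose an early round selects $x\in T$. A member of $S$ who is not misled ranks more than $q$ active members of $S$ above $x$, so she does not approve $x$. Also $x\notin S$. Such rounds therefore deactivate only misled members of $S$, at most $sn$ in total.

At most $\ell-1$ rounds select a response outside $T$, and each deactivates $q$ people. Altogether, $|S|<(q+sn)+sn+(\ell-1)q$. ∎

**Proof of Theorem 4.1.** With probability at least $1-\delta$, the events of Lemmas A.1 and A.2 both hold, with $\alpha$ as in Section A.3. The linear program is then feasible by Lemma A.4.

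Suppose the output violates $\alpha$-PRF. Lemma A.2 provides $\ell$, $S$ and $T$ satisfying (5). Members of $T$ have positive distance from $S$, so the two sets are disjoint. Lemmas A.8 and A.9 give $\nu(S)<\ell/(k+1)+2s$, contradicting (5). ∎

## B. Additional Details for Section 5

### B.1. Proof of Theorem 5.1

**The population.** Take a multiple $m$ of $k$ with $m\ge N^2/\xi$. Place $m/k$ people on the unit circle near each vertex of an inscribed regular $k$-gon. Make the population invariant under $v\mapsto-v$. Make the clusters so small that $\alpha$ times any cluster's diameter is less than its distance to the other clusters. An $\alpha$-PRF slate must then contain one response from each cluster.

Choose the angles of one representative from each antipodal pair so that, together with $\pi$, they are linearly independent over $\mathbb Q$. A person is equidistant from two distinct people only if twice her angle equals the sum of theirs modulo $2\pi$. Our choice rules this out. On the circle, $w$ prefers $a$ to $b$ exactly when $\langle v_w,v_a-v_b\rangle>0$. So for any distinct $a,b$, antipodal people disagree, and exactly half the population prefers $a$.

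**The posterior.** Modify the survey so that a participant returns a fair coin if she is asked nothing, or is asked to compare two copies of the same person. This affects the output only if someone is drawn twice, which has probability at most $\xi$.

Fix the mechanism's randomness and an answer sequence $A\in\{0,1\}^N$. These determine all questions and the selected positions. Let $p_i\le1$ be the probability of answer $A_i$ given the first $i$ people $w_1,\dots,w_i$. For every $w_1,\dots,w_{i-1}$, we have $\sum_{w_i}\mu(w_i)p_i=1/2$.

The joint probability of the people and the answers is $\prod_i\mu(w_i)p_i$. Hence, given $A$ and $w_1,\dots,w_{i-1}$, the law of $w_i$ is $2\mu(w_i)p_i\le2\mu(w_i)$. In particular, $w_i$ lies in any given cluster with conditional probability at most $2/k$.

**The slate.** A slate that repeats a position fails. Otherwise, examine the selected positions in order of arrival. When $h$ clusters remain unused, the next selected person lies in one of them with probability at most $\min\{1,2h/k\}$. All clusters are therefore covered with probability at most

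$$\prod_{h=1}^{k/2}\frac{2h}k=\frac{(k/2)!}{(k/2)^{k/2}}.\qquad∎$$

### B.2. Proof of Theorem 5.2

**The population.** Let $g=2k/3$. Divide the population into equal blocks $B_{j,i}$, with $j\in[g]$ and $i\in[3]$. Fix a hidden vector $\sigma\in[3]^g$.

For each $j$, the two blocks $B_{j,i}$ with $i\ne\sigma_j$ share one point and form *party $j$*. Each member of $B_{j,\sigma_j}$ is a *loner*, with a point of her own. Distinct points are orthonormal vectors. Each party has mass $1/k$ and diameter zero, so $\alpha$-PRF requires a response from every party.

A *ballot* $z\in\{0,1,2,3\}^g$ favors $B_{j,i}$ when $z_j\notin\{0,i\}$. A person ranks her own point first, then the blocks favored by her ballot, then everything else. She is indifferent within each tier. These preferences satisfy (1).

Members of party $j$ have $z_j=\sigma_j$ and all other entries zero, so they favor exactly their own party. We now choose the loners' ballots to conceal $\sigma$.

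**Matching marginals.** Let $U_{p,h}$ be uniform over ballots with $p$ nonzero entries, exactly $h$ of which agree with $\sigma$. Consider a fixed pattern on $e\le2b$ coordinates, with $e_0$ zeros, $e_1$ agreements and $e_2$ other entries. Writing $(x)_e$ for the falling factorial, its probability under $U_{p,h}$ is

$$\frac{(g-p)_{e_0}\,(h)_{e_1}\,(p-h)_{e_2}}{2^{e_2}\,(g)_e}.$$

This is a polynomial of degree at most $2b$ in $(p,h)$. So for fixed $\sigma$, the marginals of a mixture of the $U_{p,h}$ on any $2b$ coordinates are determined by the moments of $(p,h)$ up to degree $2b$.

Let $\omega$ be the law under which $p$ is uniform on $\{0,\dots,g\}$ and $h\sim\operatorname{Bin}(p,1/3)$. Its mixture chooses a random support and labels it uniformly, so the mixture does not depend on $\sigma$. Neither does $U_{0,0}$.

We claim that, for large $g$, some probability law $\omega'$ has the same moments up to degree $2b$ as the signed measure $\omega+2\delta_{(0,0)}-2\delta_{(1,0)}$. Use the affine coordinates

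$$\zeta=\big(p/g,\ (h-p/3)/\sqrt g\big).$$

Let $\Phi(\zeta)$ be the vector of monomials of degree at most $2b$, and let $I$ be the indicator of $\zeta\in[0,1]\times[-1,1]$. The required change in $\mathbb E\Phi$ is

$$u_g=2\Phi(0,0)-2\Phi\big(1/g,\ 2/(3\sqrt g)\big),$$

which tends to zero.

By the central limit theorem, $\zeta$ converges in law under $\omega$ to $(V,\sqrt{2V/9}\,Z)$. Here $V$ is uniform on $[0,1]$ and $Z$ is an independent standard normal. This limit has positive density on $(0,1)\times\mathbb R$. Hence $\Gamma_g=\mathbb E_\omega[I\Phi\Phi^\top]$ converges to a positive definite matrix. For large $g$, the measure

$$\omega'=\big(1+I\,\Phi^\top\Gamma_g^{-1}u_g\big)\,\omega$$

is therefore nonnegative, and it satisfies $\mathbb E_{\omega'}\Phi=\mathbb E_\omega\Phi+u_g$. The constant monomial shows that it has total mass one. This proves the claim.

Give the loners ballots from the mixture defined by $\omega'$. A random person's ballot then follows the mixture defined by $\frac23\delta_{(1,0)}+\frac13\omega'$. Its marginals on any $2b$ coordinates equal those for $\frac23\delta_{(0,0)}+\frac13\omega$, so they do not depend on $\sigma$.

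**The slate.** Consider an idealized run in which authors have independent uniform blocks. Voters have independent ballots from this mixture and answer according to which blocks they favor. Any specified sequence of $b$ answers, even to adaptive questions, is an event involving at most $2b$ ballot coordinates. The joint law of the authors' blocks and all answers is thus independent of $\sigma$.

Now draw $\sigma$ uniformly, so that it is independent of the blocks of the selected responses. The slate has $3g/2$ entries. For at least $g/4$ indices $j$, it therefore has at most one entry in $\bigcup_iB_{j,i}$. Conditional on the selected blocks, each of these parties is represented with probability at most $2/3$, independently. The success probability is at most $(2/3)^{g/4}=(2/3)^{k/6}$.

Finally, take $m$ large enough that $N^2/m\le\xi/2$ and that, for each $\sigma$, the loners' ballots can match their intended law within total variation $\xi/(2N)$. Unless someone is drawn twice, no loner is shown her own response. The real and idealized runs can therefore be coupled to agree except with probability $\xi$. Some value of $\sigma$ gives the stated bound. ∎
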